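# Equilibrium selection by a payoff dynamics model in population games with constant payoffs and one shared constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payoff dynamics models can steer a society to the set of generalized Nash equilibria of a stable population game. This paper asks which equilibrium is reached when that set is a continuum. We consider constant payoffs without duplicate strategies, one affine constraint with a unique multiplier (positive in the case of an inequality), and nondecreasing impartial pairwise comparison protocols with positive slope at zero. We prove that almost every trajectory converges to the same equilibrium, which is given in closed form up to one scalar equation. It depends neither on the initial state nor on the gains of the price update. All other equilibria are unstable, although the equilibria set is asymptotically stable. The proof rests on a new passivity inequality for the Smith dynamics under a scalar price. We also show that the selection persists approximately under a linear inverse demand with small slope.

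*Key words:* Game theory; Evolutionary dynamics models; Payoff dynamics models; Equilibrium selection; Passivity.

## 1 Introduction

In a population game, many agents revise their strategies in response to a payoff signal (Sandholm 2010). Martinez-Piazuelo et al. (2022) designed a payoff dynamics model (PDM) that makes such agents respect shared constraints: each constraint receives a price, which is updated from the constraint's residual. For stable games and impartial pairwise comparison (IPC) protocols, they proved that the set of generalized Nash equilibria (GNE), together with their prices, is asymptotically stable.

This set is often a continuum. Suppose that firms earn the same margin per unit of a capped resource. At the equilibrium price they are indifferent between their output levels, so every division of the cap is a GNE. Stability of the set does not say who ends up with the resource. Every GNE is a rest point and the PDM has no selection term, so one expects the answer to depend on the initial state. We show that it almost never does.

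*Contributions:* We study any number of populations that share one affine constraint, under Standing Assumptions 1 and 2 below.

- For constant payoffs, almost every trajectory converges to one explicit GNE $\mathbf x^\dagger$, whatever the gains of the PDM. This is the only Lyapunov stable equilibrium (Theorem 3). The price error tends to zero but is not integrable, so the agents keep revising until the initial state is forgotten.
- The limit is a property of the agents rather than of the price rule. Under a scalar price, the Smith dynamics on the optimal face are passive with respect to $\mathbf x^\dagger$ (Theorem 1). Any vanishing, nonintegrable price error that drives the residual to zero selects the same point (Theorem 2).
- A linear inverse demand with slope $-\varepsilon<0$ makes every equilibrium stable if the gains grow linearly near zero. Even so, for almost every fixed initial state, the limit points tend to $\mathbf x^\dagger$ as $\varepsilon\to0$ (Theorem 4).

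We also prove a local selection result with several prices, for populations that differ only in size (Proposition 1).

*Related work:* The stability theory of IPC dynamics (Smith 1984, Hofbauer & Sandholm 2009) and its $\delta$-passivity extensions (Fox & Shamma 2013, Park et al. 2019) use functions that vanish on the whole equilibria set. These functions cannot distinguish one equilibrium from another. Ordinary passivity is known for the replicator dynamics, which are lossless (Mabrok & Shamma 2016). For the primal-dual gradient dynamics of Cherukuri et al. (2016), every primal-dual solution is Lyapunov stable. In traffic assignment, Li et al. (2024) show that a cumulative logit model converges to the Kullback–Leibler projection of its initial state onto the equilibria set. They also observe numerically that the Smith dynamics miss the maximum entropy equilibrium.

Existing GNE selection methods add an explicit criterion (Benenati et al. 2023, Hall et al. 2026). The mechanism closest to ours is that of Attouch & Czarnecki (2002), in which a prescribed vanishing, nonintegrable Tikhonov term selects the least-norm minimizer. Here an autonomous loop generates the nonintegrable signal itself, and the limit is in general neither the least-norm nor the maximum entropy equilibrium. To our knowledge, no earlier result identifies the point to which this PDM converges within a continuum of equilibria.

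Sections 2 and 3 give the model and the problem, and Section 4 constructs $\mathbf x^\dagger$. Section 5 states the main results, Section 6 gives examples, and Section 7 concludes. The proofs are collected in Section 8.

*Notations:* We write $[s]_+=\max(s,0)$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes positive constants that may change from line to line. "Almost every" refers to Lebesgue measure on the affine hull of the state space.

## 2 Population games and evolutionary dynamics

### 2.1 Population games

Population $k\in\mathcal P=\{1,\dots,N\}$ has mass $m^k>0$ and a finite strategy set $\mathcal S^k$. The set of strategic distributions is

$$\Delta=\Big\{\mathbf x:\ x_i^k\ge0,\ \sum_{i\in\mathcal S^k}x_i^k=m^k,\ \forall k\in\mathcal P\Big\}.$$

Strategy $i\in\mathcal S^k$ places a load $a_i^k\in\mathbb R$ on a shared resource. Let $h(\mathbf x)=\mathbf a^\top\mathbf x-b$. The constraint set $\mathcal X$ is either $\{h=0\}$ (the equality case) or $\{h\le0\}$ (the inequality case). A GNE of a game $\mathbf f$ is a point $\mathbf x\in\Delta\cap\mathcal X$ that maximizes $\mathbf y^\top\mathbf f(\mathbf x)$ over $\mathbf y\in\Delta\cap\mathcal X$. We consider the stable games

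$$\mathbf f(\mathbf x)=\mathbf c-\varepsilon h(\mathbf x)\,\mathbf a,\qquad\varepsilon\ge0.\tag{1}$$

The main case is $\varepsilon=0$. A positive $\varepsilon$ models a linear inverse demand.

### 2.2 Evolutionary and payoff dynamics

Given a payoff signal $\mathbf p$, the evolutionary dynamics model (EDM) is

$$\dot x_i^k=\sum_{j\in\mathcal S^k}\Big(x_j^k\phi_i^k(p_i^k-p_j^k)-x_i^k\phi_j^k(p_j^k-p_i^k)\Big).\tag{2}$$

**Standing Assumption 1** *Each $\phi_j^k$ is locally Lipschitz, nondecreasing, and zero on $(-\infty,0]$. The limit $\kappa_j^k=\lim_{s\downarrow0}\phi_j^k(s)/s$ exists and is positive.* □

The Smith dynamics have $\phi_j^k(s)=[s]_+$, and the weighted Smith dynamics have $\phi_j^k(s)=\kappa_j^k[s]_+$. For one affine constraint, the PDM of Martinez-Piazuelo et al. (2022) is

$$\mathbf p=\mathbf f(\mathbf x)-\lambda\mathbf a,\qquad\dot\lambda=\theta^+(h(\mathbf x))-\omega(\lambda)\,\theta^-(-h(\mathbf x)),\qquad\lambda\in\Lambda.\tag{3}$$

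In the equality case, $\omega\equiv1$ and $\Lambda=\mathbb R$. In the inequality case, $\omega(\lambda)=\lambda$ and $\Lambda=\mathbb R_{\ge0}$. The gains $\theta^\pm$ are arbitrary locally Lipschitz maps that are zero on $(-\infty,0]$ and positive elsewhere.

## 3 Problem statement

**Standing Assumption 2**

(a) *No two strategies of one population have the same pair $(c_i^k,a_i^k)$.*

(b) *There is a $\lambda^*\in\mathbb R$, positive in the inequality case, such that $h$ takes both signs on the face $\mathcal F=\arg\max_{\mathbf x\in\Delta}\mathbf r^\top\mathbf x$, where $\mathbf r=\mathbf c-\lambda^*\mathbf a$.* □

**Remark 1** *Part (b) says that $\lambda^*$ is the unique multiplier of the linear program $\max_{\Delta\cap\mathcal X}\mathbf c^\top\mathbf x$. Given (a), it holds whenever the GNE is not unique and, in the inequality case, some multiplier is positive. Indeed, for such a multiplier the solution set is $\mathcal F\cap\{h=0\}$, and (a) implies that $h$ has only one maximizer and one minimizer on $\mathcal F$.* □

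Let $\Phi_j^k$ and $\Theta^\pm$ be the primitives of $\phi_j^k$ and $\theta^\pm$ that vanish at zero, and set

$$V=\sum_{k\in\mathcal P}\sum_{i,j\in\mathcal S^k}x_i^k\Phi_j^k(p_j^k-p_i^k)+\Theta^+(h)+\omega(\lambda)\Theta^-(-h).\tag{4}$$

We use the following known facts.

**Lemma 1** (Martinez-Piazuelo et al. 2022, Lemmas 1–3, Theorems 1–3, and Section 8.10) *The set $\Delta\times\Lambda$ is forward invariant under (2)-(3). The set $\mathcal E$ of rest points consists of the GNE paired with their Karush–Kuhn–Tucker multipliers, and it is compact and asymptotically stable. The function $V$ vanishes exactly on $\mathcal E$ and satisfies $\dot V\le-\varepsilon\dot h^2$. If $\dot V=0$, then $\dot{\mathbf x}=\mathbf 0$ and, in the inequality case, $\lambda[-h]_+=0$.* □

With one price, attraction is global.

**Lemma 2** *For every $\varepsilon\ge0$, we have $\mathcal E=(\mathcal F\cap\{h=0\})\times\{\lambda^*\}$, and every trajectory of (2)-(3) approaches $\mathcal E$.* □

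The problem is to decide whether $\mathbf x(t)$ converges to a single point of the polytope $\mathcal F\cap\{h=0\}$, and if so, to which one.

## 4 Proposed approach

Write the payoff signal in terms of the price error $u$:

$$\mathbf p=\mathbf r+u\,\mathbf a,\qquad u=\lambda^*-\lambda-\varepsilon h(\mathbf x).\tag{5}$$

Let $\mathcal T^k=\arg\max_ir_i^k$ be the strategies that tie at the equilibrium price. By Standing Assumption 2(a), we may label them so that $\mathcal T^k=\{1,\dots,q^k\}$ and $a_1^k<\dots<a_{q^k}^k$. To first order in $u$, the EDM on $\mathcal F$ is the weighted Smith system

$$\dot{\mathbf x}=\big([u]_+\mathbf Q_++[-u]_+\mathbf Q_-\big)\mathbf x,\tag{6}$$

where the linear maps $\mathbf Q_\pm$ act on vectors supported on the tied strategies by

$$(\mathbf Q_\pm\mathbf x)_i^k=\sum_{j\in\mathcal T^k}\Big(x_j^k\kappa_i^k[\pm(a_i^k-a_j^k)]_+-x_i^k\kappa_j^k[\pm(a_j^k-a_i^k)]_+\Big),\quad i\in\mathcal T^k.$$

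Thus $\mathbf Q_+$ moves agents to higher loads and $\mathbf Q_-$ moves them to lower loads. An upward phase followed by a downward phase can restore the total load without restoring the distribution. Our candidate limit is a state at which the two motions cancel.

For $z>0$, let $K^k=\sum_{j\in\mathcal T^k}\kappa_j^k$ and

$$w_z^k(s)=\sum_{j\in\mathcal T^k}\kappa_j^k\big([s-a_j^k]_++z[a_j^k-s]_+\big).$$

Define $\boldsymbol\pi(z)$ to be zero outside the tied strategies. If $q^k=1$, put $\pi_1^k(z)=m^k$. Otherwise, put

$$\pi_i^k(z)=\frac{m^k\kappa_i^k}{K^k}\left(\frac1z+\Big(z-\frac1z\Big)\frac{\int_{-\infty}^{a_i^k}w_z^k(s)^{-2}\,ds}{\int_{-\infty}^{\infty}w_z^k(s)^{-2}\,ds}\right),\quad i\in\mathcal T^k.\tag{7}$$

The integrals are elementary because $w_z^k$ is positive and piecewise affine.

**Lemma 3** *The vector $\boldsymbol\pi(z)$ is the unique solution in $\mathcal F$ of $(z\mathbf Q_++\mathbf Q_-)\mathbf x=\mathbf 0$, and it is positive on all tied strategies. Exactly one $z^\dagger>0$ satisfies $h(\boldsymbol\pi(z^\dagger))=0$.* □

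**Definition 1** *The balanced equilibrium is $\mathbf x^\dagger=\boldsymbol\pi(z^\dagger)$.* □

This GNE does not depend on $\theta^\pm$, on $\varepsilon$, or on the type of constraint. The protocols enter only through their slopes at zero.

## 5 Analysis of the EDM-PDM system

We first study the agents under an arbitrary price signal. Let $\mathcal H$ be the space of vectors that are supported on the tied strategies and sum to zero in each population. For $1\le l<q^k$, define the cumulative mass and the upward flux

$$y_l^k(\mathbf x)=\sum_{i\le l}x_i^k,\qquad U_l^k(\mathbf x)=\sum_{i\le l<j\le q^k}x_i^k\kappa_j^k(a_j^k-a_i^k).$$

Equip $\mathcal H$ with the inner product

$$\langle\boldsymbol\xi,\boldsymbol\xi'\rangle=\sum_{k\in\mathcal P}\sum_{l=1}^{q^k-1}\frac{a_{l+1}^k-a_l^k}{U_l^k(\mathbf x^\dagger)}\,y_l^k(\boldsymbol\xi)\,y_l^k(\boldsymbol\xi'),\tag{8}$$

and denote its norm by $\|\cdot\|_\dagger$.

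**Theorem 1** *Let $\mathbf v=\mathbf Q_+\mathbf x^\dagger$, so that $\mathbf Q_-\mathbf x^\dagger=-z^\dagger\mathbf v$. There is a $\gamma>0$ such that, for all $\boldsymbol\xi\in\mathcal H$,*

$$\langle\boldsymbol\xi,\mathbf v\rangle=\mathbf a^\top\boldsymbol\xi,\qquad\langle\boldsymbol\xi,\mathbf Q_\pm\boldsymbol\xi\rangle\le-\gamma\|\boldsymbol\xi\|_\dagger^2.\tag{9}$$

*Consequently, along every solution of (6) in $\mathcal F$, the storage $W=\frac12\|\mathbf x-\mathbf x^\dagger\|_\dagger^2$ satisfies*

$$\dot W\le\big([u]_+-z^\dagger[-u]_+\big)h(\mathbf x)-2\gamma|u|\,W.\qquad\square$$

Unlike $V$, this storage vanishes at only one GNE. It is dissipated on the clock $\int|u|\,dt$. Following the classical passage from passivity to stable zero dynamics (Byrnes et al. 1991), we deduce an estimate for the full EDM. Let

$$\sigma(\mathbf x)=\sum_{k\in\mathcal P}\sum_{i\notin\mathcal T^k}x_i^k,\qquad\varrho(\delta)=\max_{k,j}\ \sup_{0<s\le2\|\mathbf a\|\delta}\Big|\frac{\phi_j^k(s)}s-\kappa_j^k\Big|,\qquad\varrho(0)=0.$$

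Note that $\varrho(\delta)\to0$ as $\delta\to0$.

**Theorem 2** *There are $u_0,C>0$ with the following property. Let $u$ be any continuous signal with $|u|\le u_0$ on $[t_0,t]$, and let $\mathbf x$ solve (2) in $\Delta$ with $\mathbf p=\mathbf r+u\mathbf a$. Then*

$$\|\mathbf x(t)-\mathbf x^\dagger\|\le C\Big(e^{-\gamma\int_{t_0}^t|u|}\,\|\mathbf x(t_0)-\mathbf x^\dagger\|+\sigma(\mathbf x(t_0))+\sup_{[t_0,t]}\big(|h(\mathbf x)|+\varrho(|u|)\big)\Big).\tag{10}$$

*In particular, if $u\to0$, $h(\mathbf x)\to0$, and $\int_0^\infty|u|=\infty$, then $\mathbf x(t)\to\mathbf x^\dagger$.* □

Theorem 2 does not use (3), so it also covers other price rules and perturbed prices. Our main result is that the PDM almost always produces a signal of this kind.

**Theorem 3** *Consider (2)-(3) with $\varepsilon=0$ and any gains $\theta^\pm$.*

(a) *For almost every initial state in $\Delta\times\Lambda$,*

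$$\int_0^\infty|\lambda(t)-\lambda^*|\,dt=\infty\qquad\text{and}\qquad(\mathbf x(t),\lambda(t))\to(\mathbf x^\dagger,\lambda^*).$$

(b) *If $\mathcal F=\Delta$, this holds for every initial state outside $\mathcal E$.*

(c) *The point $(\mathbf x^\dagger,\lambda^*)$ is Lyapunov stable, and every other point of $\mathcal E$ is unstable.* □

A sloping demand damps the price. The next result describes its effect on the selection.

**Theorem 4** *Let $\mathbf x_\varepsilon(t)$ be the distribution generated by (2)-(3) for the game (1).*

(a) *If $\varepsilon>0$ and $\liminf_{s\downarrow0}\theta^\pm(s)/s>0$, then every point of $\mathcal E$ is Lyapunov stable.*

(b) *For any gains, and any fixed initial state for which the conclusion of Theorem 3(a) holds,*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{t\to\infty}\|\mathbf x_\varepsilon(t)-\mathbf x^\dagger\|=0.\qquad\square$$

## 6 Illustrative application examples

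*A capped resource.* Let each firm earn one unit per unit of load, so that $\mathbf c=\mathbf a$ and $\varepsilon=0$, and let the cap satisfy $\min_\Delta h<0<\max_\Delta h$. Then $\lambda^*=1$ and $\mathcal F=\Delta$, so Theorem 3(b) applies. We use the Smith dynamics.

First take one population of unit mass, with $\mathbf a=(0,1,2)$ and $b=8/11$. The GNE form the segment $(3/11+s,\ 8/11-2s,\ s)$, $0\le s\le4/11$. Formula (7) gives

$$\boldsymbol\pi(z)=\frac{(3+2z,\ 5z,\ 2z+3z^2)}{3(1+3z+z^2)},\qquad z^\dagger=\frac12,\qquad\mathbf x^\dagger=\frac{(16,10,7)}{33}.$$

Every nonconstant trajectory converges to this point, however close to another equilibrium it starts. The point is not the maximum entropy GNE, since $x_2^2\ne x_1x_3$. It is not the least-norm GNE either, since $2x_2\ne x_1+x_3$.

Next, let each firm of population $k$ either stay idle or operate with load $\bar a^k>0$. By Lemma 3, the odds of operating equal $z^\dagger$ in every population. The PDM therefore leaves the same fraction $b/\sum_km^k\bar a^k$ of each population in operation, whatever its load.

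*Several markets.* Let all populations choose among the same markets $1,\dots,M$, with the same constant payoffs $c_i$ and the same protocols $\phi_j$ satisfying Standing Assumption 1. Market $i$ must receive the supply $b_i>0$, where $\sum_ib_i=m:=\sum_km^k$. For each $i<M$, the equality $\sum_kx_i^k=b_i$ has a price $\mu_i$, updated as in (3) with its own gains. Agents receive $p_i=c_i-\mu_i$, with $\mu_M=0$. Every feasible allocation is a GNE, and the dynamics select proportional rationing.

**Proposition 1** *In this model, every nonconstant trajectory that starts sufficiently close to the equilibria set satisfies $x_i^k(t)\to m^kb_i/m$ for all $i$ and $k$.* □

## 7 Concluding remarks

For constant payoffs and one affine constraint, under the standing assumptions, a PDM designed only to enforce the constraint also decides how the resource is shared. The outcome is (7), and tuning the gains cannot change it.

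The proof of Theorem 1 uses the ordering of the strategies by a single load, and the linear behavior of the protocols at zero. The problem remains open for several prices with heterogeneous populations, and for protocols with zero slope, such as $[s]_+^2$.

## 8 Proofs

### 8.1 Proof of Lemma 2

We first observe that

$$u\ne0\ \text{ and }\ \mathbf x\in\arg\max_{\mathbf y\in\Delta}(\mathbf r+u\mathbf a)^\top\mathbf y\quad\Longrightarrow\quad u\,h(\mathbf x)>0.\tag{11}$$

Indeed, choose $\mathbf y\in\mathcal F$ with $uh(\mathbf y)>0$. Then $uh(\mathbf x)\ge uh(\mathbf y)+\mathbf r^\top(\mathbf y-\mathbf x)>0$.

At a rest point, $\mathbf x$ maximizes $\mathbf p^\top\mathbf y$ over $\Delta$. Moreover, either $h=0$, or we are in the inequality case with $h<0$ and $\lambda=0$. The latter gives $u>0$ and contradicts (11). Hence $h=0$, and (11) gives $u=0$, so $\lambda=\lambda^*$ and $\mathbf x\in\mathcal F$. Conversely, all such points are at rest.

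Now fix a trajectory. Since $V$ is nonincreasing and $\Phi_j^k(s)\ge\phi_j^k(1)(s-1)$, the quantity $\max_{\mathbf y\in\Delta}\mathbf p^\top(\mathbf y-\mathbf x)$ stays bounded. As $\mathbf f$ is bounded on $\Delta$, it follows that

$$\lambda\,\big(h(\mathbf x)-h(\mathbf y)\big)\le C,\qquad\forall\mathbf y\in\Delta.$$

Take points with $h(\mathbf y)=\pm\delta$, for a small $\delta>0$. If $\lambda>C/\delta$, then $h(\mathbf x)<0$ and $\dot\lambda<0$. If $\lambda<-C/\delta$, then $h(\mathbf x)>0$ and $\dot\lambda>0$. The trajectory is therefore bounded.

On its limit set $\dot V=0$, so $\mathbf x$ is constant along each orbit in that set. By Lemma 1 and (3), $\dot\lambda$ is also constant along the orbit, and boundedness forces $\dot\lambda=0$. The limit set thus lies in $\mathcal E$. ■

### 8.2 Proof of Lemma 3

Fix a population with $q\ge2$ and drop the index $k$. The map $z\mathbf Q_++\mathbf Q_-$ generates an irreducible Markov chain on $\mathcal T$. It has a unique stationary vector $\boldsymbol\pi$ of mass $m$, and this vector is positive. Write $w=w_z$ and

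$$I(s)=\sum_{i\in\mathcal T}\pi_i\big(z[s-a_i]_++[a_i-s]_+\big).$$

Stationarity means $\kappa_jI(a_j)=\pi_jw(a_j)$ for all $j\in\mathcal T$.

Both $I$ and $w$ are affine away from the loads, so $I'w-Iw'$ is piecewise constant. Its jump at $a_j$ is $(1+z)(\pi_jw(a_j)-\kappa_jI(a_j))=0$. Hence $(I/w)'$ is a constant multiple of $w^{-2}$. The limits of $I/w$ at $-\infty$ and $+\infty$ are $m/(zK)$ and $zm/K$. Integrating and using $\pi_j=\kappa_j(I/w)(a_j)$ gives (7).

The only stationary distribution of $\mathbf Q_-$ is concentrated on strategy $1$, and that of $\mathbf Q_+$ is concentrated on strategy $q$. By compactness, $h(\boldsymbol\pi(z))$ tends to $\min_{\mathcal F}h<0$ as $z\to0$, and to $\max_{\mathcal F}h>0$ as $z\to\infty$. A root $z^\dagger$ exists by continuity. Its uniqueness is proved at the end of Section 8.3, which uses only that $z^\dagger$ is some root. ■

### 8.3 Proof of Theorem 1

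For any $\mathbf x$ supported on the tied strategies,

$$y_l^k(\mathbf Q_+\mathbf x)=-U_l^k(\mathbf x),\qquad y_l^k(\mathbf Q_-\mathbf x)=D_l^k(\mathbf x):=\sum_{i\le l<j\le q^k}x_j^k\kappa_i^k(a_j^k-a_i^k).$$

In particular, $D_l^k(\mathbf x^\dagger)=z^\dagger U_l^k(\mathbf x^\dagger)$. Summation by parts gives

$$\langle\boldsymbol\xi,\mathbf v\rangle=-\sum_{k,l}(a_{l+1}^k-a_l^k)\,y_l^k(\boldsymbol\xi)=\mathbf a^\top\boldsymbol\xi.$$

Since $h$ is not constant on $\mathcal F$, this also shows that $\mathbf v\ne\mathbf 0$.

(Upward motion) Fix a population with $q\ge2$. Its contribution to $-\langle\boldsymbol\xi,\mathbf Q_+\boldsymbol\xi\rangle$ is

$$B=\sum_{l=1}^{q-1}(a_{l+1}-a_l)\,y_l(\boldsymbol\xi)\,\frac{U_l(\boldsymbol\xi)}{U_l(\mathbf x^\dagger)}.$$

Define, with sums over $\mathcal T$,

$$Y(s)=\sum_i\xi_i[s-a_i]_+,\qquad X(s)=\sum_ix_i^\dagger[s-a_i]_+,\qquad L(s)=\sum_j\kappa_j[a_j-s]_+.$$

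Let $s\in(a_l,a_{l+1})$. Then $Y'=y_l(\boldsymbol\xi)$, and $X$, $X'$, $L$, $-L'$ are positive. Splitting $a_j-a_i=(a_j-s)+(s-a_i)$ gives

$$U_l(\boldsymbol\xi)=Y'L-YL',\qquad U_l(\mathbf x^\dagger)=X'L-XL'.$$

Put $\alpha=Y'/X'$, $\beta=Y/X$, and $\eta=-XL'/(X'L-XL')\in(0,1)$. The ratio of the two fluxes is $(1-\eta)\alpha+\eta\beta$, so

$$B=\int_{a_1}^{a_q}X'\alpha\big((1-\eta)\alpha+\eta\beta\big)\,ds.$$

As in the classical proof of Hardy's inequality (Hardy et al. 1952), we separate out the exact derivative

$$\Big(\frac{Y^2}{2X}\Big)'=X'\Big(\alpha\beta-\frac{\beta^2}2\Big).$$

On $(a_1,a_2)$ we have $Y^2/X=\xi_1^2(s-a_1)/x_1^\dagger$, so there is no boundary term at $a_1$. Therefore,

$$B=\frac{Y(a_q)^2}{2X(a_q)}+\frac12\int_{a_1}^{a_q}X'\Big((1-\eta)\big(\alpha^2+(\alpha-\beta)^2\big)+\eta\beta^2\Big)ds.\tag{12}$$

This is positive unless $\alpha\equiv0$, that is, unless $\boldsymbol\xi$ vanishes in this population. The argument used only that the $x_i^\dagger$ and $\kappa_j$ are positive.

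(Downward motion) Since $-y_l(\boldsymbol\xi)=\sum_{j>l}\xi_j$, the contribution to $-\langle\boldsymbol\xi,\mathbf Q_-\boldsymbol\xi\rangle$ is

$$z^\dagger\sum_{l=1}^{q-1}(a_{l+1}-a_l)\Big(\sum_{j>l}\xi_j\Big)\frac{D_l(\boldsymbol\xi)}{D_l(\mathbf x^\dagger)}.$$

This is $z^\dagger$ times the form $B$ for the reflected loads $-a_q<\dots<-a_1$, so it is also positive definite. Summing over the populations proves (9), because $\mathcal H$ is finite-dimensional. Substituting $\mathbf x=\mathbf x^\dagger+\boldsymbol\xi$ in (6) gives the inequality for $\dot W$.

(Uniqueness of $z^\dagger$) Suppose that $h(\boldsymbol\pi(z))=0$, and let $\boldsymbol\xi=\boldsymbol\pi(z)-\mathbf x^\dagger$. Then $\langle\boldsymbol\xi,\mathbf v\rangle=0$ and

$$\mathbf 0=(z\mathbf Q_++\mathbf Q_-)\boldsymbol\pi(z)=(z-z^\dagger)\mathbf v+(z\mathbf Q_++\mathbf Q_-)\boldsymbol\xi.$$

Taking the inner product with $\boldsymbol\xi$ and using (9) gives $\boldsymbol\xi=\mathbf 0$. Hence $z=z^\dagger$. ■

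### 8.4 Proof of Theorem 2

Choose $u_0$ so that $|u|\le u_0$ and $r_j^k>r_i^k$ imply $p_j^k-p_i^k\ge(r_j^k-r_i^k)/2$. Then no agent leaves $\mathcal T^k$, and all other agents enter it at a rate bounded below. Thus, for some $\gamma_0>0$,

$$\dot\sigma\le-\gamma_0\sigma\qquad\text{whenever }|u|\le u_0.\tag{13}$$

Obtain $\hat{\mathbf x}\in\mathcal F$ from $\mathbf x$ by moving the mass outside each $\mathcal T^k$ to strategy $1$. Then $\|\hat{\mathbf x}-\mathbf x\|\le C\sigma$, and $\hat{\mathbf x}$ satisfies (6) up to an additive error in $\mathcal H$ of norm at most $C(\sigma+|u|\varrho(|u|))$. By (9), we can write

$$\hat{\mathbf x}=\mathbf x^\dagger+\boldsymbol\zeta+\frac{h(\hat{\mathbf x})}{\|\mathbf v\|_\dagger^2}\mathbf v,\qquad\langle\boldsymbol\zeta,\mathbf v\rangle=0.$$

The vectors $\mathbf Q_\pm\mathbf x^\dagger$ are multiples of $\mathbf v$, so they are orthogonal to $\boldsymbol\zeta$. Using (9) again,

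$$\frac12\frac d{dt}\|\boldsymbol\zeta\|_\dagger^2=\langle\boldsymbol\zeta,\dot{\hat{\mathbf x}}\rangle\le-\gamma|u|\,\|\boldsymbol\zeta\|_\dagger^2+C\|\boldsymbol\zeta\|_\dagger\Big(|u|\big(|h(\mathbf x)|+\varrho(|u|)\big)+\sigma\Big).$$

Apply the comparison lemma to $\|\boldsymbol\zeta\|_\dagger$, with the bounds

$$\int_{t_0}^t|u(s)|\,e^{-\gamma\int_s^t|u|}\,ds\le\frac1\gamma,\qquad\int_{t_0}^t\sigma\,ds\le\frac{\sigma(\mathbf x(t_0))}{\gamma_0}.$$

This gives (10), because $\|\boldsymbol\zeta\|_\dagger\le C\|\mathbf x-\mathbf x^\dagger\|$ and $\|\mathbf x-\mathbf x^\dagger\|\le C(\|\boldsymbol\zeta\|_\dagger+|h(\mathbf x)|+\sigma)$. For the last claim, let $t\to\infty$ and then $t_0\to\infty$, using (13). ■

### 8.5 Proof of Theorem 3

By Lemma 2, $u\to0$ and $h\to0$ along every trajectory. In view of Theorem 2, parts (a) and (b) reduce to studying the set $\mathcal Z$ of initial states with $\int_0^\infty|u|<\infty$.

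(Energy estimate) Let $\mathcal N$ be the neighborhood of $\mathcal E$ on which $|u|,|h|,\sigma\le u_1$, where $u_1\le u_0$ is small. Define

$$S=\sum_k\sum_{i,j\in\mathcal T^k}x_i^k\Phi_j^k\big(u(a_j^k-a_i^k)\big),\qquad G=\frac{\partial S}{\partial u}=\sum_k\sum_{i,j\in\mathcal T^k}x_i^k\phi_j^k\big(u(a_j^k-a_i^k)\big)(a_j^k-a_i^k).$$

The state with all mass on the strategies $q^k$ has $h>0$. Hence, on $\mathcal N$, the total mass on tied strategies $i<q^k$ is bounded away from zero. Likewise, so is the total mass on tied strategies $i>1$. All nonzero terms of $G$ have the sign of $u$. Standing Assumption 1 therefore gives, on $\mathcal N$,

$$\begin{gathered}C^{-1}u^2\le S\le Cu^2,\qquad C^{-1}|u|\le|G|\le C|u|,\\ |\dot h-G|\le C\sigma,\qquad\|\dot{\mathbf x}\|\le C(|u|+\sigma).\end{gathered}\tag{14}$$

These bounds hold for every $\varepsilon\ge0$.

Now let $\varepsilon=0$, so that $\dot u=-\dot\lambda$, and set

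$$E=S+\Theta^+(h)+\omega(\lambda^*)\Theta^-(-h).$$

By (14), $\dot S=-\dot\lambda G+O(|u|^3+\sigma)$. Substituting (3) gives

$$\dot E=\big(\omega(\lambda)-\omega(\lambda^*)\big)\,\theta^-(-h)\,G+O(|u|^3+\sigma).$$

We have $|\omega(\lambda)-\omega(\lambda^*)|\le|u|$. If $\ell$ is a Lipschitz constant of $\theta^-$ on $[0,u_1]$, then integrating the bound $\theta^-(s')\ge[\theta^-(s)-\ell(s-s')]_+$ over $s'\in[0,s]$ gives $\theta^-(s)^2\le2\ell\,\Theta^-(s)$. Since $\omega(\lambda^*)>0$, it follows that, on $\mathcal N$,

$$u^2+\theta^-(-h)^2\le CE,\qquad|\dot E|\le C(|u|E+\sigma).\tag{15}$$

(Integrable price errors) Consider a trajectory from $\mathcal Z$. It eventually remains in $\mathcal N$, and $E\to0$. Multiply $\dot E+C|u|E\ge-C\sigma$ by the bounded factor $\exp(C\int_0^t|u|)$ and integrate from $t$ to $\infty$. By (13), for all large $t$,

$$E(t)\le C\sigma(\mathbf x(t)),\tag{16}$$

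where $C$ may now depend on the trajectory.

If $\mathcal F=\Delta$, then $\sigma\equiv0$, so the trajectory reaches a rest point in finite time. By uniqueness of solutions, it started there. Thus $\mathcal Z=\mathcal E$, which proves (b).

In general, (13), (15), and (16) show that $u$ and $\theta^-(-h)$ decay exponentially. We also need the decay rates of the untied strategies. Let

$$d_i^k=\sum_{j\in\mathcal S^k}\phi_j^k(r_j^k-r_i^k),\qquad d=\sum_{k,i}d_i^k,$$

so that $d_i^k=0$ for $i\in\mathcal T^k$. For $i\notin\mathcal T^k$, let $R$ be the mass on the strategies $\{l\in\mathcal S^k:r_l^k\le r_i^k\}$. When $|u|\le u_0$, no agent enters this set. Since the protocols are nondecreasing and locally Lipschitz, each agent in the set leaves it at a rate of at least $d_i^k-C|u|$. Hence $\dot R\le-(d_i^k-C|u|)R$, and $x_i^k(t)\le Ce^{-d_i^kt}$.

Consequently, $\mathcal Z$ is the union over $n\in\mathbb N$ of the closed sets $\mathcal Z_n$ of initial states for which, for all $t\ge0$ and all $i,k$,

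$$x_i^k(t)\le ne^{-d_i^kt},\qquad|u(t)|\le ne^{-t/n},\qquad\int_0^\infty\big(|u|+\theta^-(-h)\big)\le n.\tag{17}$$

(Volume estimate) Use $\lambda$ and the $x_i^k$ with $i\ne1$ as coordinates, and let $\Psi_t$ be the flow. For fixed $\lambda$, the right-hand side of (2) is linear in $\mathbf x$ and takes values in the tangent space of $\Delta$. Its trace on that space therefore equals its full trace. The divergence of (2)-(3) is thus the continuous function

$$-\sum_k\sum_{i,j\in\mathcal S^k}\phi_j^k(p_j^k-p_i^k)-\omega'(\lambda)\theta^-(-h).$$

For $|u|\le n$, this is at least $-d-C_n|u|-\theta^-(-h)$. Liouville's formula applies, by mollification, to locally Lipschitz fields with continuous divergence. With the last bound in (17), it gives

$$\operatorname{vol}\Psi_t(\mathcal Z_n)\ge C_n^{-1}e^{-dt}\operatorname{vol}\mathcal Z_n.$$

The first two bounds in (17) place $\Psi_t(\mathcal Z_n)$ in a box of volume at most $C_ne^{-dt}e^{-t/n}$. Letting $t\to\infty$ yields $\operatorname{vol}\mathcal Z_n=0$, which proves (a).

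(Stability) Since $\mathcal E$ is stable, $|u|$ and $|h|$ remain arbitrarily small along trajectories that start close enough to $(\mathbf x^\dagger,\lambda^*)$. Estimate (10) with $t_0=0$ then proves that this point is stable. Every neighborhood of any other point of $\mathcal E$ has positive volume, so by (a) it contains initial states that converge to $(\mathbf x^\dagger,\lambda^*)$. This proves (c). ■

### 8.6 Proof of Theorem 4

(a) Here the constants may depend on $\varepsilon$. Shrink $\mathcal N$ so that $\omega(\lambda)\ge\omega(\lambda^*)/2$ on it. By (14) and the hypothesis on the gains, $V+\sigma$ is comparable to $u^2+h^2+\sigma$ on $\mathcal N$. Moreover, $u^2\le C(\dot h^2+\sigma)$. Lemma 1 and (13) give

$$\dot V+\dot\sigma\le-\varepsilon\dot h^2-\gamma_0\sigma\le-C^{-1}(u^2+\sigma).$$

Since $h\dot\lambda\ge C^{-1}h^2$, Young's inequality and (14) give

$$\frac d{dt}(uh)=-h\dot\lambda+(u-\varepsilon h)\dot h\le-C^{-1}h^2+C(u^2+\sigma).$$

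For small $\delta>0$, the function $\tilde V=V+\sigma+\delta uh$ is therefore comparable to $u^2+h^2+\sigma$ and satisfies $\dot{\tilde V}\le-C^{-1}\tilde V$. Trajectories that start near $\mathcal E$ stay in $\mathcal N$, where $\|\dot{\mathbf x}\|+|\dot\lambda|\le C\tilde V^{1/2}$. Their total length is at most $C\tilde V(0)^{1/2}$, so every point of $\mathcal E$ is stable.

(b) Let $V_*(\mathbf x,u)$ be the expression (4) with $\mathbf p=\mathbf r+u\mathbf a$ and with $\omega(\lambda^*)/2$ in place of $\omega(\lambda)$. This function is continuous and independent of $\varepsilon$. By (11), it vanishes only if $u=h=0$.

Fix a small $\delta\in(0,u_0)$, and let $\nu>0$ be the minimum of $V_*$ over $\{\mathbf x\in\Delta,\ |u|+|h|=\delta\}$. For $\varepsilon\le1$ we have $|\lambda-\lambda^*|\le\delta$ on this set, and hence $V\ge V_*\ge\nu$ there. Choose $t_0$ at which the trajectory for $\varepsilon=0$ satisfies

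$$V<\nu,\qquad|u|+|h|<\delta,\qquad\|\mathbf x-\mathbf x^\dagger\|<\delta.$$

By continuous dependence on $\varepsilon$, the same inequalities hold at $t_0$ for all small $\varepsilon$. As $V$ is nonincreasing, $|u|+|h|$ never reaches $\delta$ afterwards. Then (10), whose constants do not depend on $\varepsilon$, gives $\|\mathbf x_\varepsilon(t)-\mathbf x^\dagger\|\le C(\delta+\varrho(\delta))$ for all $t\ge t_0$. Let $\delta\to0$. ■

### 8.7 Proof of Proposition 1

Let $X_i=\sum_kx_i^k$ and $\delta=\max_ip_i-\min_ip_i$. The constraints, together with the mass constraints, are linearly independent and admit a positive solution. Hence the equilibria set is asymptotically stable by Theorem 3 of Martinez-Piazuelo et al. (2022). On that set every market is used, so all payoffs are equal. Thus $X_i\to b_i>0$ and $\delta\to0$.

By Section 8.10 of the same paper, the Lyapunov function $V$ is $\sum_{i,j}X_i\Phi_j(p_j-p_i)$ plus nonnegative residual terms. It vanishes exactly at the rest points, and for constant payoffs and equality constraints,

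$$\dot V=\sum_{i,j}\dot X_i\,\Phi_j(p_j-p_i).$$

For large $t$, we get $V\ge C^{-1}\delta^2$ and $|\dot V|\le C\delta^3\le C\delta V$. On a nonconstant trajectory $V$ is positive and tends to zero, so $\int_0^\infty\delta\,dt=\infty$.

Fix $k$, and for large $t$ put $\rho_i=x_i^k/X_i$ and $\chi=\sum_iX_i(\rho_i-m^k/m)^2$. The vectors $\mathbf x^k$ and $(X_i)$ solve the same linear equation (2). Differentiation gives the standard chi-square identity for Markov chains,

$$\dot\chi=\sum_{i,j}X_i\phi_j(p_j-p_i)\big(2\rho_i(\rho_j-\rho_i)-\rho_j^2+\rho_i^2\big)=-\sum_{i,j}X_i\phi_j(p_j-p_i)(\rho_j-\rho_i)^2.$$

The pairs with $|p_i-p_j|\ge\delta/2$ form a connected graph: each market is joined to a best or to a worst market, and these two are joined to each other. Each such pair has weight at least $C^{-1}\delta$ in the last sum. Since $m^k/m$ is a weighted mean of the $\rho_i$, it follows that $\dot\chi\le-C^{-1}\delta\chi$. Hence $\chi\to0$. ■

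## References

Attouch, H. & Czarnecki, M.-O. (2002), 'Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria', *Journal of Differential Equations* **179**(1), 278–310.

Benenati, E., Ananduta, W. & Grammatico, S. (2023), 'Optimal selection and tracking of generalized Nash equilibria in monotone games', *IEEE Transactions on Automatic Control* **68**(12). arXiv:2203.07765.

Byrnes, C. I., Isidori, A. & Willems, J. C. (1991), 'Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems', *IEEE Transactions on Automatic Control* **36**(11), 1228–1240.

Cherukuri, A., Mallada, E. & Cortés, J. (2016), 'Asymptotic convergence of constrained primal-dual dynamics', *Systems & Control Letters* **87**, 10–15.

Fox, M. J. & Shamma, J. S. (2013), 'Population games, stable games, and passivity', *Games* **4**(4), 561–583.

Hall, S., Nax, H. H. & Bolognani, S. (2026), 'Fair selection of generalized Nash equilibria: A comparability perspective', arXiv:2611.09060.

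Hardy, G. H., Littlewood, J. E. & Pólya, G. (1952), *Inequalities*, 2nd edn, Cambridge University Press.

Hofbauer, J. & Sandholm, W. H. (2009), 'Stable games and their dynamics', *Journal of Economic Theory* **144**(4), 1665–1693.

Li, J., Wang, Q., Feng, L., Xie, J. & Nie, Y. (2024), 'A day-to-day dynamical approach to the most likely user equilibrium problem', *Transportation Science*. arXiv:2401.08013.

Mabrok, M. A. & Shamma, J. S. (2016), 'Passivity analysis of higher order evolutionary dynamics and population games', arXiv:1609.04952.

Martinez-Piazuelo, J., Quijano, N. & Ocampo-Martinez, C. (2022), 'A payoff dynamics model for generalized Nash equilibrium seeking in population games', *Automatica* **140**, 110227.

Park, S., Martins, N. C. & Shamma, J. S. (2019), From population games to payoff dynamics models: A passivity-based approach, *in* 'Proceedings of the 58th IEEE Conference on Decision and Control', pp. 6584–6601.

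Sandholm, W. H. (2010), *Population games and evolutionary dynamics*, MIT Press.

Smith, M. J. (1984), 'The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov', *Transportation Science* **18**(3), 245–252.
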